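\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\w}{\mathrm{w}}

\title{The discrete Fourier transform of prime order:\\ Symmetry versus sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier transform (DFT) of odd prime order $p$ can be diagonalized using a commuting tridiagonal matrix or, canonically, using a commuting torus of order $p\pm1$ in the Weil representation. We determine how far the two methods can be combined. Let $G$ be a subgroup of order $m$ of this torus which contains the Fourier element. A matrix which commutes with $G$, and is not a linear combination of the identity and the parity operator, has at least $(m/2-10)(p-1)$ non-zero entries. Conversely, we exhibit a commuting real symmetric matrix with simple spectrum and at most $mp/2$ non-zero entries. For the whole torus, which defines the canonical basis, the minimum is therefore $p^2/2+O(p)$. Finally, for $m\geq 8$, we describe the commuting matrices with at most $p^2/400$ non-zero entries.
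\end{abstract}

\section{Introduction}

Let $p$ be an odd prime and put $\psi(x)=e^{2\pi ix/p}$. The discrete Fourier transform (DFT) acts on the Hilbert space $\cH=\mathbb{C}(\F_p)$ by
\[
F[f](y)=\frac{1}{\sqrt p}\sum_{x\in\F_p}\psi(xy)f(x).
\]
Since $F^4=I$, additional data are needed to single out an eigenbasis. We compare two kinds of such data.

The first is a sparse matrix commuting with $F$. Gr\"unbaum \cite{G} and Dickinson and Steiglitz \cite{DS} found tridiagonal, or cyclically tridiagonal, matrices of this kind; see \cite{CY} for recent work. Their eigenvectors satisfy a three-term difference equation.

The second is a group. Gurevich, Hadani and Sochen \cite{GHS} use the fact that $F$ is proportional to an operator $\rho(\w)$ of the Weil representation of $Sp=SL_2(\F_p)$. The centralizer $T_\w$ of $\w$ is a cyclic group of order $p\pm1$, and its character vectors form the \emph{canonical basis} $\Phi$. They are unique up to scalars, except in one two-dimensional character space when $p\equiv1\pmod 4$. The transition matrix $\Theta$ to this basis is the \emph{discrete oscillator transform}.

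One would like to have both structures at once. A sparse matrix which is diagonal in $\Phi$ would give the canonical basis a short difference equation. It would be to $\Theta$ what a short convolution filter is to the DFT. More modestly, one may ask for a sparse matrix which retains only a subgroup of $T_\w$.

\subsection{Main results of this paper}

Write $\|A\|_0$ for the number of non-zero entries of an operator $A$ in the standard basis. The parity operator $P[f](x)=f(-x)$ commutes with the entire Weil representation, so we call the operators $\alpha I+\beta P$ \emph{trivial}. Let $G\subset T_\w$ be a subgroup of order $m$ containing $\w$. Let $\nu(G)$ be the least value of $\|A\|_0$ over non-trivial operators commuting with $\rho(G)$. We prove (Theorem \ref{dft}) that
\[
\Big(\frac m2-10\Big)(p-1)\leq\nu(G)\leq\frac{mp}{2}.
\]
We also prove that $\nu(G)=(1+O(p^{-1/2}))\,mp/2$ uniformly in $G$, including the small groups for which the displayed lower bound is void. The upper bound comes from an explicit real symmetric matrix with simple spectrum.

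Thus each symmetry costs half a non-zero entry per row. The tridiagonal method is the case $m=4$ and the canonical basis is the case $m=p\pm1$. In the latter case about half of all entries must be non-zero, and half suffice. Our results count exact zeros, and make no claim about approximation by sparse matrices.

\subsection{Orbit sums}

Summing a time-frequency shift over an orbit of $G$ gives an operator $S_v$ commuting with $\rho(G)$. A non-zero orbit lies on a conic, so $S_v$ occupies at least $m/2$ cyclic diagonals. This explains the constant $1/2$.

The difficulty is to exclude all other patterns of non-zero entries. Such patterns do occur for $m=4$ (Example \ref{dil}). We show that for $m\geq8$ they do not occur below density $1/400$: every commuting matrix with at most $p^2/400$ non-zero entries is a combination of operators $S_v$ and $S_vP$ supported on those of its diagonals and antidiagonals which are more than half full (Theorem \ref{structure}).

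\subsection{Earlier work and methods}

The closest earlier lower bound known to us follows from the uncertainty principle of Bir\'o and Lev \cite{BL} on $\F_p^2$. It gives $\nu(G)\geq2(p-1)$, which is essentially sharp for $m=4$ but does not grow with $m$. Orbit sums are not new. The matrix of \cite{DS} is one, and torus averages of time-frequency shifts are basic in the work of Kurlberg and Rudnick \cite{KR}.

Our proofs reduce modulo the prime above $p$ in the cyclotomic field, as do the proofs of Chebotar\"ev's theorem in \cite{Fr,T}. The reduced matrix is a difference of two arrays, one polynomial along diagonals and the other along antidiagonals. Its zeros are the points where the two arrays agree. This is the setting of bivariate low-degree testing, and Lemma \ref{ps} is a version of a theorem of Polishchuk and Spielman \cite{PS}. To reach the constant $1/2$ we use averaging over common neighbourhoods, as in dependent random choice \cite{FS}, and a finite field variant of the classical argument which limits the degree of exactness of a quadrature rule.

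\subsection{Generalizations}

\subsubsection{Other tori}

Theorems \ref{simple}--\ref{structure} are proved for every maximal torus of $Sp$ which does not act by monomial matrices. The exclusion is necessary for the lower bound, since a monomial matrix has only $p$ non-zero entries.

\subsubsection{Field extensions}

Unlike the construction of the canonical basis, the lower bound does not extend to all finite fields. For $q=p^2$, the Frobenius permutation of $\F_q$ commutes with the Weil operators of the subgroup $SL_2(\F_p)\subset SL_2(\F_q)$. It is therefore a non-trivial matrix with one non-zero entry per row which commutes with a subgroup of $T_\w$ of order $p\pm1$.

\subsection{Structure of the paper}

We first fix notation for the Weil representation and its tori, and study the orbit sums. We then set up the reduction modulo $p$ and prove three lemmas on invariant functions in characteristic $p$. These give the lower bound and the structure theorem for a general torus. The application to the DFT comes last.

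\section{Sparse Operators Commuting with a Torus}

\subsection{The Heisenberg and Weil representations}

Let $V=\F_p^2$, with coordinates $(\tau,w)$. The Heisenberg operators
\[
\pi(\tau,w)[f](x)=\psi\big(wx+\tfrac12\tau w\big)f(x+\tau)
\]
form a basis of $\mathrm{End}(\cH)$. Hence every operator equals $\pi(K)=\sum_vK(v)\pi(v)$ for a unique function $K$ on $V$. The Weil representation \cite{W} satisfies
\[
\rho(g)\pi(v)\rho(g)^{-1}=\pi(gv),\qquad g\in Sp .
\]
Consequently $\pi(K)$ commutes with $\rho(G)$ if and only if $K$ is $G$-invariant. The operator $P$ is proportional to $\rho(-1)$.

We label the matrix position $(x,x')$ by
\[
s=x'-x,\qquad t=-x'-x,
\]
and write $A(s,t)$ for the corresponding entry of $A$. Fixing $s$ gives a \emph{diagonal} and fixing $t$ gives an \emph{antidiagonal}. Replacing $A$ by $AP$ exchanges $s$ and $t$. With $\zeta=\psi(-\frac12)$, we have
\begin{equation}\label{entries}
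\big(\pi(K)+\pi(K')P\big)(s,t)=\sum_wK(s,w)\zeta^{wt}+\sum_wK'(t,w)\zeta^{ws}.
\end{equation}

Put $\varpi=\zeta-1$ and let $\cO$ be the localization of $\mathbb{Z}[\zeta]$ at $(\varpi)$. It is a discrete valuation ring with residue field $\F_p$, and $p\cO=\varpi^{p-1}\cO$. We write $\overline K$ for the reduction of an $\cO$-valued function $K$.

\subsection{Transversal tori}

A maximal torus $T\subset Sp$ is cyclic of order $p\pm1$. It is the special orthogonal group of a non-degenerate quadratic form $N$ on $V$. Call $T$ \emph{transversal} if $N(0,1)\neq0$. Equivalently, $T$ does not preserve the line $\tau=0$, that is, $\rho(T)$ does not consist of monomial matrices. All non-split tori are transversal.

The shear $(\tau,w)\mapsto(\tau,w+\beta\tau)$ acts in the Weil representation by a diagonal matrix, so conjugation by it preserves supports. Completing the square and rescaling $N$, we may therefore assume
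\begin{equation}\label{form}
N=w^2+d\tau^2,\qquad d\neq0 .
\end{equation}

\emph{From now on $T$ is transversal, $N$ is as in \eqref{form}, and $G\subset T$ is a subgroup of order $m$. ``Invariant'' means $G$-invariant.}

Choose $\delta\in\F_{p^2}$ with $\delta^2=-d$ and put $z_\pm=w\pm\delta\tau$, so that $N=z_+z_-$. The group $G$ acts by $z_\pm\mapsto\xi^{\pm1}z_\pm$, where $\xi$ runs over the $m$-th roots of unity. Two facts follow.

\begin{itemize}
\item[(T1)] Up to scalars there are $r=m/|G\cap\{\pm1\}|\geq m/2$ distinct linear forms $\tau\circ g$, $g\in G$. In particular $r\geq3$ exactly when $m\notin\{1,2,4\}$.
\item[(T2)] A non-zero orbit has $m$ points. At most two of them lie on a given line $\tau=s$, because $N$ is constant on the orbit.
\end{itemize}

\subsection{The spectrum of an orbit sum}

For $v\in V$ put $S_v=\sum_{g\in G}\pi(gv)$. This operator commutes with $\rho(G)$.

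\begin{theorem}\label{simple}
Assume $m\geq3$. If $N(v)\neq0$, then $S_v$ has $p$ distinct eigenvalues. One can choose such a $v$ so that $S_v$ is supported on $\lceil m/2\rceil$ diagonals and, when $m$ is even, is real symmetric.
\end{theorem}

\begin{proof}
Let $\theta^2=\varpi$. Then $\cO[\theta]$ is a discrete valuation ring with residue field $\F_p$. Define $X$ and $Y$ by $\pi(1,0)=1+\theta X$ and $\pi(0,1)=1+\theta Y$. The Heisenberg relation becomes
\begin{equation}\label{comm}
XY-YX=c(1+\theta Y)(1+\theta X),\qquad c=\frac{\psi(1)-1}{\varpi}\in\cO^\times .
\end{equation}
The matrix $Y$ is diagonal, with distinct entries in $\cO[\theta]$. So the functions $Y^j\mathbf 1$, $0\leq j<p$, span a $Y$-stable $\cO[\theta]$-lattice $\mathcal L$ of rank $p$. Since $X\mathbf 1=0$, induction on $j$ using \eqref{comm} shows that $\mathcal L$ is also $X$-stable.

We have $\pi(\tau,w)=\psi(\frac12\tau w)(1+\theta Y)^w(1+\theta X)^\tau$. Modulo $\theta^3\,\mathrm{End}(\mathcal L)$ this equals
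\[
1+\theta(\tau X+wY)+\theta^2\Big(\tbinom\tau2X^2+\tbinom w2Y^2+\tau w\big(YX+\tfrac c2\big)\Big).
\]
As $m\geq3$, the functions $z_\pm$ and $z_\pm^2$ sum to zero over the orbit of $v$. Hence, summing over this orbit in $\F_p$,
\[
\sum\tau=\sum w=\sum\tau w=0,\qquad \sum w^2=d\sum\tau^2=\tfrac12mN(v).
\]
Thus $(S_v-m)/\varpi$ preserves $\mathcal L$, and it acts on $\mathcal L/\theta\mathcal L$ as a non-zero multiple of $H=X^2+dY^2$. It suffices to show that $H$ has $p$ distinct eigenvalues over $\overline{\F}_p$.

Modulo $\theta$ we have $[X,Y]=c$. The operators $a_\pm=X\pm\delta Y$ therefore satisfy
\[
[H,a_\pm]=\pm2c\delta\,a_\pm,\qquad [a_+,a_-]=-2c\delta\neq0 .
\]
If the spectrum of $H$ is stable under adding $2c\delta$, it has $p$ elements. Otherwise some eigenvector $f$ satisfies $a_+f=0$. Then $a_+a_-^jf=-2c\delta j\,a_-^{j-1}f$, so the vectors $a_-^jf$, $0\leq j<p$, are non-zero, and they have distinct eigenvalues. This proves the first assertion.

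Let $g_0$ generate $G$ and put $\sigma(\tau,w)=(\tau,-w)$. The isometry $\sigma g_0$ has determinant $-1$, so it is a reflection and fixes some $v$ with $N(v)\neq0$. For $g\in G$ we get $\sigma gv=g^{-1}g_0v$. Hence $\sigma$ preserves the orbit of $v$, and it fixes $gv$ only when $g^2=g_0$. This equation has no solution for even $m$ and one for odd $m$. So $\tau$ takes $\lceil m/2\rceil$ values on the orbit. By \eqref{entries}, $S_v$ is supported on that many diagonals and is real. For even $m$ we have $-1\in G$, and $S_v$ is also self-adjoint.
\end{proof}

\subsection{Reduction modulo $p$}

The \emph{degree} of a function $V\to\F_p$ is the total degree of the unique polynomial which represents it and has degree less than $p$ in each variable.

The two summands in \eqref{entries} are not determined by their sum. The next lemma moves terms of low degree from one to the other.

\begin{lemma}\label{move}
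Let $\epsilon\in\{0,1\}$ and let $k:V\to\F_p$ be invariant, with $\deg k\leq p-1-\epsilon$. There are invariant functions $K_0:V\to\cO$ and $K_0':V\to\varpi^\epsilon\cO$ with $\overline{K_0}=k$ and $\pi(K_0)=\pi(K_0')P$.
\end{lemma}

\begin{proof}
For a character $K=\zeta^{\alpha\tau+\beta w}$, formula \eqref{entries} gives $\pi(K)=p\,\pi(-\beta,\alpha)P$. The monomial $\tau^iw^j$ lifts to $\varpi^{-i-j}(\zeta^\tau-1)^i(\zeta^w-1)^j$, which is an integer combination of characters divided by $\varpi^{i+j}$. The corresponding function $K'$ takes values in $\varpi^{p-1-i-j}\cO$. Combine these lifts and average both functions over $G$, whose order is prime to $p$.
\end{proof}

For $D,D'\subset\F_p$, let $W(D,D')$ be the space of operators $\pi(E)+\pi(E')P$, where $E$ and $E'$ are invariant and supported on $D\times\F_p$ and $D'\times\F_p$ respectively. By (T2), when $m\geq3$ the space $W(\{0\},\{0\})$ consists of the trivial operators.

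\begin{proposition}\label{red}
Suppose $A$ commutes with $\rho(G)$ and $A\notin W(D,D')$. After possibly replacing $(A,D,D')$ by $(AP,D',D)$, there are $\epsilon\in\{0,1\}$ and invariant functions $K:V\to\cO$ and $K':V\to\varpi^\epsilon\cO$ such that:
\begin{itemize}
\item[(a)] $\pi(K)+\pi(K')P$ vanishes at every $(s,t)$ with $s\notin D$, $t\notin D'$ and $A(s,t)=0$;
\item[(b)] no invariant $E:V\to\F_p$ supported on $D\times\F_p$ satisfies $\deg(\overline K-E)\leq p-1-\epsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
The space $W=W(D,D')$ is defined over $\mathbb{Q}(\zeta)$. So is the space of commuting operators supported within the support of $A$. Hence the latter contains an operator $A_1\notin W$ with entries in $\mathbb{Q}(\zeta)$. We work over this field.

The operators $\pi(K)+\pi(K')P$, with $K,K'$ invariant and $\cO$-valued, form a lattice in the commutant of $\rho(G)$. Let $\Lambda$ be its image modulo $W$. Scale $A_1$ so that its class lies in $\Lambda\setminus\varpi\Lambda$, and call such a pair $(K,K')$ a \emph{presentation} if it represents this class. Every presentation satisfies (a), and none has $\overline K=\overline{K'}=0$.

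Suppose a presentation has $K'$ divisible by $\varpi^\epsilon$ and violates (b). Subtract from $K$ an invariant lift of $E$ with the same support, and then apply Lemma \ref{move} to $\overline K-E$. This produces a presentation with $\overline K=0$ in which $K'$ is still divisible by $\varpi^\epsilon$.

Consequently, if some presentation has $\overline{K'}=0$, it satisfies (b) with $\epsilon=1$. Otherwise pass to $(AP,D',D)$, which exchanges $K$ and $K'$. Now no presentation has $\overline K=0$, so every presentation satisfies (b) with $\epsilon=0$.
\end{proof}

\subsubsection{Polynomial arrays}

Keep $K,K',\epsilon$ from Proposition \ref{red} and fix $1\leq n\leq p-1$. In the ring $\cR=\cO/\varpi^n\cO=\F_p[\varpi]/(\varpi^n)$ we have, for $u\in\F_p$,
\[
\zeta^u=\sum_{i<n}\binom ui\varpi^i=\sum_{i<n}\lambda_iu^i,\qquad \lambda_i\in\frac{\varpi^i}{i!}+\varpi^{i+1}\cR .
\]
So \eqref{entries} reduces to $R-R'$, where
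\[
R(s,t)=\sum_{i<n}\lambda_it^i\sum_wK(s,w)w^i,\qquad
R'(s,t)=-\sum_{j<n}\lambda_js^j\sum_wK'(t,w)w^j .
\]
Property (a) gives
\begin{equation}\label{agree}
R(s,t)=R'(s,t)\quad\text{if } s\notin D,\ t\notin D' \text{ and } A(s,t)=0 .
\end{equation}
Since $\cR$ is a vector space over $\F_p$, interpolation at points of $\F_p$ works as usual. In particular, a non-zero polynomial over $\cR$ of degree less than $n$ has at most $n-1$ roots in $\F_p$.

Let $Q\in\cR[s,t]$ have degree less than $n$ in each variable. We say that the diagonal $s$ \emph{fits} $Q$ if $R(s,\cdot)=Q(s,\cdot)$, and that the antidiagonal $t$ \emph{fits} $Q$ if $R'(\cdot,t)=Q(\cdot,t)$.

The \emph{moments} of a function $k:V\to\F_p$ are $c_i(s)=\sum_wk(s,w)w^i$. Call $k$ \emph{$n$-regular outside} $B\subset\F_p$ if, for every $i<n$, the function $c_i$ agrees outside $B$ with a polynomial of degree at most $i-\epsilon$. A polynomial of negative degree is zero. When $B$ is empty we say that $k$ is \emph{$n$-regular}.

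\begin{lemma}\label{fit}
If at least $n$ antidiagonals fit $Q$, and every diagonal outside $B$ fits $Q$, then $\overline K$ is $n$-regular outside $B$.
\end{lemma}

\begin{proof}
Write $Q=\sum q_{ij}t^is^j$. The coefficient of $s^j$ in $R'(\cdot,t)$ lies in $\varpi^{j+\epsilon}\cR$. Interpolation on $n$ fitting antidiagonals gives $q_{ij}\in\varpi^{j+\epsilon}\cR$. For $s\notin B$, compare the coefficients of $\varpi^it^i$ in $R(s,\cdot)=Q(s,\cdot)$. On the left we get $c_i(s)/i!$, where $c_i$ is the moment of $\overline K$. On the right we get a fixed polynomial in $s$, to which only the terms with $j\leq i-\epsilon$ contribute.
\end{proof}

\subsection{Invariant functions with polynomial moments}

In this subsection $\epsilon\in\{0,1\}$ is fixed and $k:V\to\F_p$ is invariant. For a polynomial $f$ put $\mu(f)=\sum_vk(v)f(v)$. This functional is invariant.

Suppose $k$ is $n$-regular outside $B$. For $i<n$ write $c_i=\gamma_i+e_i$, where $\deg\gamma_i\leq i-\epsilon$ and $e_i$ is supported on $B$. Define a functional $\eta_s$ on polynomials in $w$ of degree less than $n$ by $\eta_s(w^i)=e_i(s)$. A polynomial of degree at most $p-2$ sums to zero over $\F_p$, so
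\begin{equation}\label{rule}
\mu(f)=\sum_{s\in B}\eta_s\big(f(s,\cdot)\big)\quad\text{if }\deg f\leq p-2\text{ and }\deg_wf<n .
\end{equation}
We regard \eqref{rule} as a quadrature rule with nodes in $B$. The three lemmas below treat the cases of no nodes, fewer than $m/2$ nodes, and fewer than $n/4$ nodes.

\begin{lemma}\label{degree}
If $k$ is $n$-regular and $rn>p-1$, then $\deg k\leq p-1-\epsilon$.
\end{lemma}

\begin{proof}
Let $0\leq j\leq p-2+\epsilon$. For $i<n$ and $i\leq j$ we have $\mu(\tau^{j-i}w^i)=\sum_ss^{j-i}\gamma_i(s)=0$. Hence the binary form $\mu\big((\alpha\tau+\beta w)^j\big)$ in $(\alpha,\beta)$ is divisible by $\beta^n$. By invariance and (T1), it vanishes to order at least $n$ at $r$ points of the projective line. Its degree is $j<rn$, so it is zero. Since $j<p$, the binomial coefficients $\binom ji$ are non-zero. Thus $\mu$ kills every monomial of degree at most $p-2+\epsilon$.

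If $\tau^aw^b$ is a monomial of highest degree in $k$, its coefficient equals $\mu(\tau^{p-1-a}w^{p-1-b})$. Therefore $2p-2-a-b\geq p-1+\epsilon$.
\end{proof}

\begin{lemma}\label{quad}
Suppose $k$ is $n$-regular outside $B$, where $n\geq3$, $2|B|<m$ and $2|B|+n\leq p+1$. Then $k$ becomes $n$-regular after its value at the origin is suitably changed.
\end{lemma}

\begin{proof}
The infinitesimal rotation $\partial=w\,\partial_\tau-d\tau\,\partial_w$ multiplies $z_+^az_-^b$ by $\delta(a-b)$. By invariance, $\mu(N^lz_+^az_-^b)=0$ unless $a\equiv b\pmod m$. If $a+b<m$, this congruence forces $a=b$. Hence
\[
\mu(N^l\,\partial f)=0\qquad\text{whenever }\deg f<m\text{ and } l\geq0 .
\]
Apply this to $f=h(\tau)$ and $f=h(\tau)w$, where $\deg h\leq2|B|-1$. From \eqref{rule} we obtain
\begin{align*}
\sum_{s\in B}h'(s)\,\eta_s(N^lw)&=0 &&(2l+1<n),\\
\sum_{s\in B}\big(h'(s)\,\eta_s(N^lw^2)-d\,s\,h(s)\,\eta_s(N^l)\big)&=0 &&(2l+2<n).
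\end{align*}
Here $N$ stands for $w^2+ds^2$. The use of \eqref{rule} is legitimate because the total degrees are at most $2|B|+n-3\leq p-2$.

By Hermite interpolation, the values of $h$ and $h'$ on $B$ can be prescribed freely. So for each $s\in B$ we have $\eta_s(N^lw)=0$ and $\eta_s(N^lw^2)=0$ in the stated ranges, and also $s\,\eta_s(1)=0$. These polynomials $N^lw$ and $N^lw^2$ span the same space as $w,\dots,w^{n-1}$. Thus $e_i=0$ for $1\leq i<n$, and $e_0$ is supported at $0$. Subtract $e_0(0)$ from $k(0,0)$.
\end{proof}

\begin{lemma}\label{grid}
Suppose $m\geq3$ and $k$ is $n$-regular outside $B$, where $4|B|<n\leq p-1$. There is an invariant function $E$ supported on $B\times\F_p$ such that $k-E$ is $(n-|B|)$-regular.
\end{lemma}

\begin{proof}
We may assume that $B$ is non-empty. Put $q(\tau)=\prod_{s\in B}(\tau-s)$ and choose a form $\ell=\tau\circ g$, $g\in G$, not proportional to $\tau$. By \eqref{rule} and invariance, $\mu$ kills the multiples of $q(\tau)$ and of $q(\ell)$ which have degree less than $n$. Division with remainder in the coordinates $(\tau,\ell)$ shows that $\mu$ kills every polynomial of degree less than $n$ vanishing on the grid
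\[
\Gamma=\{v:\tau(v)\in B,\ \ell(v)\in B\}.
\]
So there is a function $E$ supported on $\Gamma$ with $\mu(f)=\sum_vE(v)f(v)$ whenever $\deg f<n$.

For $g'\in G$, the function $E\circ g'-E$ is orthogonal to all these polynomials and is supported on a union of two grids. Given a point of this union, multiply the equations of all the grid lines which miss it. The product has degree at most $4|B|<n$, is non-zero at the given point, and vanishes on the rest of the union. Hence $E\circ g'=E$.

Finally, for $i<n-|B|$ and $j<|B|$,
\[
\sum_{s\in B}s^je_i(s)=\mu(\tau^jw^i)=\sum_{s\in B}s^j\sum_wE(s,w)w^i .
\]
The Vandermonde matrix of $B$ is invertible, so $e_i$ is the $i$-th moment of $E$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{lower}
Let $G$ be a subgroup of order $m$ of a transversal torus. Every non-trivial operator $A$ commuting with $\rho(G)$ satisfies
\[
\|A\|_0\geq\Big(\frac m2-10\Big)(p-1).
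\]
\end{theorem}

\begin{proof}
We may assume $m>20$. Put
\[
m_0=\min(m,p-1)\geq m-2,\qquad n=\Big\lfloor\frac{2(p-1)}{m_0}\Big\rfloor+1,\qquad b=\frac{m_0}2-1 .
\]
Then $3\leq n\leq p-1$ and $rn>p-1$. Apply Proposition \ref{red} with $D=D'=\{0\}$, and form $R$ and $R'$ for this $n$.

\emph{Step 1. If at least $n$ antidiagonals fit $Q$, then at least $b$ diagonals $s\neq0$ do not fit $Q$.}
Otherwise, let $B$ consist of $0$ and the diagonals which do not fit. Then $2|B|\leq m_0-1$. Since $2\leq m_0\leq p-1$, we also have
\[
2|B|+n\leq m_0+\frac{2(p-1)}{m_0}\leq p+1 .
\]
By Lemmas \ref{fit}, \ref{quad} and \ref{degree}, the function $\overline K$ has degree at most $p-1-\epsilon$ after a change at the origin. This contradicts Proposition \ref{red}(b).

\emph{Step 2. Interpolation from $n$ diagonals.}
For $t\in\F_p^\times$, let $u_t$ be the number of $s\in\F_p^\times$ with $A(s,t)\neq0$. For an $n$-element set $J\subset\F_p^\times$ put
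\[
Z_J=\{t\in\F_p^\times: A(s,t)=0\text{ for all }s\in J\}.
\]
We claim that
\begin{equation}\label{count}
\sum_{t\in Z_J}u_t\geq b\,(|Z_J|-n+1).
\end{equation}
This is clear if $|Z_J|<n$. Otherwise, choose $Q$ by interpolation in $s$ so that the diagonals in $J$ fit $Q$. For $t\in Z_J$, the polynomials $R'(\cdot,t)$ and $Q(\cdot,t)$ agree on $J$ by \eqref{agree}, so the antidiagonal $t$ fits $Q$. By Step 1, there are at least $b$ values $s\neq0$ for which $R(s,\cdot)-Q(s,\cdot)$ is a non-zero polynomial. Each of these is non-zero at no fewer than $|Z_J|-n+1$ points $t\in Z_J$. At such a point $R\neq R'$, and so $A(s,t)\neq0$. This proves \eqref{count}.

\emph{Step 3. Averaging.}
Let $\kappa$ be the mean of the numbers $u_t$. Since $\|A\|_0\geq\kappa(p-1)$, it suffices to show that $\kappa\geq m_0/2-9$. We may assume $\lceil\kappa\rceil\leq b$.

Choose $J$ uniformly at random. The probability that $t\in Z_J$ is $\varphi(u_t)$, where
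\[
\varphi(u)=\binom{p-1-u}{n}\Big/\binom{p-1}{n}.
\]
This sequence is non-increasing and convex. Put $Z=\sum_t\varphi(u_t)$, the expectation of $|Z_J|$. Chebyshev's sum inequality and \eqref{count} give
\begin{equation}\label{avg}
\kappa Z\geq\sum_tu_t\varphi(u_t)\geq b\,(Z-n+1).
\end{equation}
For $0\leq j<n$ we have $p-1-j\geq(p-1)(1-2/m_0)\geq(n-1)b$. So, by Jensen's inequality and $n\geq3$,
\[
\frac Z{p-1}\geq\varphi(\lceil\kappa\rceil)=\prod_{j<n}\Big(1-\frac{\lceil\kappa\rceil}{p-1-j}\Big)\geq\Big(1-\frac1{n-1}\Big)^n\geq\frac18 .
\]
Hence $(n-1)/Z\leq16/m_0$. Now \eqref{avg} yields $\kappa\geq b(1-16/m_0)\geq m_0/2-9$.
\end{proof}

\subsection{The structure of sparse commuting operators}

\begin{theorem}\label{structure}
Let $G$ be a subgroup of a transversal torus, of order $m\notin\{1,2,4\}$. Suppose $A$ commutes with $\rho(G)$ and $\|A\|_0\leq p^2/400$. Let $D$ and $D'$ be the sets of diagonals and antidiagonals on which $A$ has more than $p/2$ non-zero entries. Then $A$ is a linear combination of operators $S_v$ with $\tau(Gv)\subset D$ and operators $S_vP$ with $\tau(Gv)\subset D'$.
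\end{theorem}

We need the following form of the bivariate testing theorem of \cite{PS}. We include its resultant proof in order to fix the constants.

\begin{lemma}\label{ps}
Let $U,U'\subset\F_p$ each have at least $199p/200$ elements, and let $1\leq n\leq2p/5$. Let $R,R':U\times U'\to\F_p$, where each $R(s,\cdot)$ and each $R'(\cdot,t)$ is a polynomial of degree less than $n$. Suppose $R\neq R'$ at no more than $p^2/400$ points, of which at most $p/2$ share any given value of $s$ or of $t$. Then $R$ and $R'$ both coincide with one polynomial of degree less than $n$ in each variable.
\end{lemma}

\begin{proof}
Put $\Delta=\lfloor p/20\rfloor$. Both $|U|-\Delta$ and $|U'|-\Delta$ exceed $2(\Delta+n)$. As $(\Delta+1)^2>p^2/400$, some non-zero polynomial $L_0$ of degree at most $\Delta$ in each variable vanishes wherever $R\neq R'$. By interpolation, $L_0R=L_0R'$ is given by a polynomial $M_0$ of degree less than $\Delta+n$ in each variable. Write $M_0/L_0=M/L$ in lowest terms. The cancelled factor vanishes identically for at most $\Delta$ values of $s$ and at most $\Delta$ values of $t$. For all other $s\in U$ and $t\in U'$,
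\begin{equation}\label{div}
M(s,\cdot)=L(s,\cdot)R(s,\cdot),\qquad M(\cdot,t)=L(\cdot,t)R'(\cdot,t).
\end{equation}
Let $a=\deg_sL$ and $b=\deg_tL$. Each identity holds for at least $\Delta+n$ values, so $\deg_tM<b+n$ and $\deg_sM<a+n$.

By symmetry assume $a\leq b$, and suppose $b\geq1$. The polynomials
\[
t^iL\quad(0\leq i<b+n-1),\qquad t^jM\quad(0\leq j<b)
\]
are linearly independent over $\F_p(s)$, because $L$ and $M$ are coprime. Their coefficients in $t$ form a square matrix of size $2b+n-1$. Its determinant is a non-zero polynomial in $s$ of degree at most
\[
a(b+n-1)+b(a+n-1)\leq2b(\Delta+n).
\]
At each $s$ satisfying \eqref{div}, the last $b$ rows are combinations of the others, so the determinant vanishes to order at least $b$. There are more than $2(\Delta+n)$ such $s$, a contradiction.

Hence $L$ is constant, and $Q=M/L$ has degree less than $n$ in each variable. By \eqref{div}, $R'(\cdot,t)=Q(\cdot,t)$ for all but $\Delta$ values of $t\in U'$. If $R(s,\cdot)\neq Q(s,\cdot)$ for some $s\in U$, then $R(s,t)\neq R'(s,t)$ for at least $|U'|-\Delta-n>p/2$ values of $t$, which is excluded. So $R=Q$, and likewise $R'=Q$.
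\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
The assertion is that $A\in W(D,D')$. Suppose not. Then $A\neq0$, so $p\geq20$. Also $|D|,|D'|\leq p/200$.

Apply Proposition \ref{red}, and form $R$ and $R'$ with $n=\lfloor2p/5\rfloor$. Put $U=\F_p\setminus D$ and $U'=\F_p\setminus D'$. By \eqref{agree}, Lemma \ref{ps} applies to the coefficient of each power of $\varpi$ in $R$ and $R'$. We obtain a polynomial $Q$ which all diagonals in $U$ and all antidiagonals in $U'$ fit. By Lemma \ref{fit}, $\overline K$ is $n$-regular outside $D$.

Since $4|D|<n$, Lemma \ref{grid} gives an invariant $E$ supported on $D\times\F_p$ such that $\overline K-E$ is $(n-|D|)$-regular. By (T1),
\[
r(n-|D|)\geq3\Big(\frac{2p}5-1-\frac p{200}\Big)>p-1 .
\]
So $\deg(\overline K-E)\leq p-1-\epsilon$ by Lemma \ref{degree}. This contradicts Proposition \ref{red}(b).
\end{proof}

For small groups the structure theorem improves the error term in Theorem \ref{lower}.

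\begin{corollary}\label{small}
If $m\notin\{1,2,4\}$ and $m\leq p/200$, then every non-trivial operator $A$ commuting with $\rho(G)$ satisfies $\|A\|_0\geq mp/2-m^2$.
\end{corollary}

\begin{proof}
We may assume $\|A\|_0\leq mp/2$. Theorem \ref{structure} gives $A=\pi(E)+\pi(E')P\in W(D,D')$, with $|D|,|D'|\leq m$. Replacing $A$ by $AP$ if necessary, the support of $E$ contains a non-zero orbit. By (T2) it meets at least $m/2$ lines $\tau=s$. It has at most $m$ points on each such line, because a form $\tau\circ g$ not proportional to $\tau$ is injective on the line and maps the support into $D$.

We use the uncertainty principle of Bir\'o and Tao \cite{T}: the supports of a non-zero function on $\F_p$ and of its Fourier transform have total size at least $p+1$. By \eqref{entries}, $\pi(E)$ therefore has more than $p-m$ non-zero entries on each of at least $m/2$ diagonals. Adding $\pi(E')P$ changes at most $m$ entries on each diagonal.
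\end{proof}

\subsection{Application to the discrete Fourier transform}

The DFT is proportional to $\rho(\w)$, where $\w(\tau,w)=(w,-\tau)$. The centralizer $T_\w$ is the torus of the form $N=\tau^2+w^2$, so it is transversal. Its order is $p-1$ for $p\equiv1\pmod4$ and $p+1$ for $p\equiv3\pmod4$ \cite{GHS}.

\begin{theorem}\label{dft}
Let $G\subset T_\w$ be a subgroup of order $m$ containing $\w$. Then
\[
\Big(\frac m2-10\Big)(p-1)\leq\nu(G)\leq\frac{mp}2
\qquad\text{and}\qquad
\nu(G)=\big(1+O(p^{-1/2})\big)\frac{mp}2,
\]
with an absolute implied constant. Moreover, some real symmetric matrix with simple spectrum and at most $mp/2$ non-zero entries commutes with $\rho(G)$.
\end{theorem}

\begin{proof}
Here $4$ divides $m$, and a trivial operator has at most two eigenvalues. So the two inequalities and the last assertion follow from Theorems \ref{simple} and \ref{lower}. For the asymptotic formula we may assume that $p$ is large. The formula follows from the inequalities when $m>\sqrt p$, and from Corollary \ref{small} when $8\leq m\leq\sqrt p$.

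For $m=4$ we use \cite[Theorem 2 and the remarks following it]{BL}. It states that if a non-zero function on $\F_p^2$ and its Fourier transform have support sizes $a$ and $b$, labelled so that $a\leq b$, then
\[
\frac a{p-1}+\frac b2\geq p+1,
\]
unless the function is a multiple of a character restricted to an affine line. Apply this to the matrix of a non-zero operator $A=FAF^{-1}$. Then $a=b=\|A\|_0$, so $\|A\|_0\geq2(p-1)$ outside the exceptional case.

In the exceptional case the line is not a row or a column, since the range of $A$ or of $A^*$ would then be spanned by a delta function and would not be $F$-stable. Hence $A$ is proportional to $\pi(v)\rho(h)$ with $h\in Sp$ diagonal. Commutation with $F$ forces $h\w=\w h$, so $h=\pm1$. It then forces $\w v=v$, so $v=0$. Thus $A$ is trivial.
\end{proof}

\subsubsection{The canonical basis}

\begin{corollary}
A non-trivial matrix which is diagonal in a basis of character vectors of $T_\w$ has at least $(p-1)(p-21)/2$ non-zero entries. There is a real symmetric matrix with simple spectrum and at most $p(p+1)/2$ non-zero entries whose eigenvectors form such a basis.
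\end{corollary}

\begin{proof}
A matrix which is diagonal in such a basis commutes with $\rho(T_\w)$. Conversely, the eigenvectors of a commuting matrix with simple spectrum are character vectors. Apply Theorem \ref{dft} with $G=T_\w$.
\end{proof}

The next example shows that commuting with the DFT alone is not enough for the structure theorem.

\begin{example}\label{dil}
Let $M_a[f](x)=f(ax)$, where $a\neq0,\pm1$. Since $FM_aF^{-1}=M_{1/a}$, the operator $M_a+M_{1/a}$ commutes with $F$. It has $2p-1$ non-zero entries, with at most two on any diagonal or antidiagonal. So for large $p$ the conclusion of Theorem \ref{structure} fails when $m=4$.
\end{example}

Our bounds for the whole torus differ by $O(p)$, and we have not closed this gap.

\begin{problem}
What is the exact value of $\nu(T_\w)$? Is it attained by an orbit sum for all large $p$?
\end{problem}

\end{document}
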